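# The Cost of Learning Latent Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent order bandits assume that every user ranks the $k$ arms according to one of $m$ known orders, on a rating scale of their own. These orders must first be learned from earlier users. The existing guarantee for this step asks each of $N$ users for about $k\rho\log(kN)$ ratings, where $\rho=\sigma^2/\Delta^2$ is the noise variance divided by the squared minimum gap between arms. We determine how far this can be improved. Consider $m\ge4$ equally likely total orders on $k\ge2\log_2m$ arms, Gaussian noise of known variance, and $N$ at least a fixed polynomial in $km$. For a learner that chooses adaptively which arms to show,
$$\Theta\Big(\log m+\rho\,\frac{\log^2m}{\log N}\Big)$$
ratings per user are necessary and sufficient. The number of arms drops out, but short histories must be paid for with exponentially many users. We also prove bounds for unequally likely states, which match for fixed $m\ge3$ when the rarest state may have probability at most $1/8$. In that case the lower bound holds even for deciding whether a given arm is anyone's favorite.

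## 1 Introduction

Personalization is hard because each user supplies little data. Latent bandits (Maillard and Mannor, 2014; Hong et al., 2020) respond by assigning every user to one of a few states with known mean rewards. Latent order bandits (LOB), introduced by Carlsson, Mwai and Johansson (2026), let a state fix only the order of the arms. Users in one state can then rate on different scales, and the algorithms lobUCB and lobTS need only the list of possible orders.

That list has to come from data. In their appendix on identifiability, Carlsson et al. recover it by sorting the empirical means of each of $N$ past users. If any two means of a user differ by at least $\Delta$, this takes on the order of $(\sigma^2/\Delta^2)\log(kN)$ ratings of every arm from every user. A user with so long a history has already supplied enough data to solve their own bandit problem.

One would prefer to pool many short histories. When the users of a state share their means, this is a finite Gaussian mixture problem, and such mixtures can be learned from polynomially many samples for fixed $m$ (Moitra and Valiant, 2010). When comparisons are noiseless, about $\log_2m$ of them per user identify a mixture of $m$ permutations (Mao and Wu, 2022). Neither result covers LOB, where the reliability of a comparison depends on an unknown scale that varies between users. How short can the histories be?

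**Contributions.** (i) For equally likely total orders and Gaussian noise, we find the optimal number of ratings per user up to a constant factor, provided that $m\ge4$, $k\ge2\log_2m$ and the number of users exceeds a polynomial in $km$ (Theorem 1). (ii) We construct populations with different orders that no adaptive experiment can distinguish from shorter histories. A variant with three unequally likely states hides an optimal arm (Section 2.1). (iii) We give an algorithm that attains the bound without trying to find the order of any single user (Section 3). With polynomially many users it takes $O((1+\sigma^2/\Delta^2)\log m)$ ratings from each, and at this budget it needs only a bound on the noise variance.

## 2 Learning latent orders

**Populations.** A population is a distribution over mean vectors $\mu\in\mathbb R^k$ that are *separated*, meaning that $|\mu_a-\mu_b|\ge\Delta$ for all $a\ne b$. Each such vector induces a total order on the arms. The *states* are the orders of positive probability. Within a state, the law of $\mu$ is arbitrary and unknown. We consider two classes:

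- $\mathcal E_m$ contains the populations with exactly $m$ states, each of probability $1/m$.
- $\mathcal G_{m,p}$, for $p\le1/m$, contains those with at most $m$ states, each of probability at least $p$.

**Data.** There are $N$ users, drawn independently from the population. A rating of arm $a$ by a user with means $\mu$ is an independent draw from $\mathcal N(\mu_a,\sigma^2)$. The learner knows the class, $\sigma$ and $\Delta$. It requests ratings one at a time, choosing the user and the arm from everything seen so far, and takes at most $n$ ratings from each user. It succeeds if it outputs exactly the set of states.

Let $n^*(\mathcal C,N)$ be the least $n$ for which some learner succeeds with probability at least $2/3$ on every population in $\mathcal C$. Write $\rho=\sigma^2/\Delta^2$ and $d=\lfloor\log_2(2m)\rfloor$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

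**Theorem 1.** *Let $m\ge4$, $k\ge2\log_2m$ and $N\ge(km)^C$. For every $\rho>0$,*
$$n^*(\mathcal E_m,N)=\Theta\Big(\log m+\rho\,\frac{\log^2m}{\log N}\Big),$$
*with absolute constants.*

The first term is already present without noise (Mao and Wu, 2022). The second term is our contribution, in both directions. Theorem 1 follows from Theorems 2 and 3 below.

### 2.1 Lower bounds: Individual scales can hide a state

Call two populations *indistinguishable* if, for every learner, the laws of its output under them are within total variation distance $1/4$. If their states differ, no learner succeeds on both with probability $2/3$.

**Theorem 2.**

*(a) Let $m\ge4$, $k\ge2\log_2m$ and $N\ge m$. If $n<\lfloor\log_4m\rfloor$ or $n\le c\rho\log^2m/\log N$, then $\mathcal E_m$ contains two indistinguishable populations with different sets of states.*

*(b) Let $k\ge3$, $p\le1/8$ and $N\ge1/p$. If $n\le c\rho\log^2(1/p)/\log N$, then $\mathcal G_{3,p}$ contains two indistinguishable populations such that arm 1 is optimal with probability $p$ in the first and probability $0$ in the second.*

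*In both cases, all means lie in an interval of length $\Delta(k+C\log^3N)$.*

*Proof sketch.* We vary the mean vector along a line, so that the order changes at a few thresholds. On this line we build a signed measure $f$ whose Fourier transform vanishes near zero, and whose positive and negative parts occupy different sets of orders. Gaussian noise almost erases such a measure. For (a), we take a product of $r\approx\log_4m$ copies. If the learner spends $n_j$ ratings on copy $j$, the signal is at most $C^r\exp(-c\rho\sum_j1/n_j)$, and $\sum_j1/n_j\ge r^2/n$. This holds for each transcript separately, so it covers adaptive choices. The full proof is in Appendix A. ∎

Part (b) bears on regret. Both lobUCB and lobTS play only arms that can be optimal under one of the supplied orders. If no learned order has arm 1 on top, they lose at least $\Delta$ in every round on the users who prefer it.

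Theorem 2 applies to historical data from any logging policy. For logs designed in advance, there is a further obstruction, proved in Appendix C.

**Proposition 1.** *Let $m\ge2$ and $k\ge2d$. A learner that fixes all its requests before seeing any rating, and succeeds with probability $2/3$ on $\mathcal E_m$, needs $n\ge\lfloor k/2\rfloor(4N)^{-1/d}$.*

When $N$ is polynomial in $m$, this is $\Omega(k)$. Removing the factor $k$ in that regime therefore requires adaptive requests.

## 3 Algorithms

We first estimate the fraction of users who satisfy a few comparisons, and then assemble the orders from these fractions.

### 3.1 Estimating the probability of a conjunction

A *conjunction* of length $r$ is a function $Q(\mu)=\prod_{j=1}^r\mathbf 1[\mu_{a_j}>\mu_{b_j}]$. We will need its population mean to accuracy about $1/m$, with $r\approx\log_2m$. Repeating each comparison until it is that reliable costs on the order of $\rho\log^2m$ ratings. The next lemma uses fewer, at the price of a statistic with a large range.

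**Lemma 1.** *Let $Q$ have length at most $d$, let $0<\varepsilon\le2^{-d}$, and put $\ell=\log(1/\varepsilon)$. In each of the following cases, $n$ ratings from one user yield a statistic $Z$ whose expectation, given the user, is within $\varepsilon$ of $Q(\mu)$.*

*(i) If $n\ge4d$, we can take $|Z|\le\exp(C\ell+C\rho\ell^2/n)$.*

*(ii) If $n\ge C(1+\rho)\ell$, we can take $|Z|\le e^{C\ell}$. Here each user's ratings of arm $a$ may be independent draws from any unknown law with mean $\mu_a$ and variance at most $\sigma^2$.*

*Proof sketch.* We start from a constant-accuracy approximation to the sign of each difference. Following Sherstov (2013), we correct all of these together with a series of total degree $O(\ell)$. Each user is assigned one random term of the series. The user's ratings are divided among the comparisons in proportion to their degrees in that term, and the noise is removed by exact deconvolution. The full proof is in Appendix B.1. ∎

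### 3.2 Recovering the orders

Encode an order by its $K=\binom k2$ comparison bits, and write $w(y)$ for the probability of a prefix $y$. Algorithm 1 extends the prefixes one bit at a time. This outer loop follows the population recovery method of Wigderson and Yehudayoff (2016) and the noiseless algorithm of Mao and Wu (2022).

**Algorithm 1** (order recovery for $\mathcal E_m$). Let $X$ contain only the empty string. Repeat the following steps $K$ times, then output $X$.

1. Set $Y=X\times\{0,1\}$.
2. List $Y$ as $y_1,y_2,\dots$ and find conjunctions $Q_i$ of length at most $d$ such that $Q_i(y_i)=1$ and $Q_i(y_j)=0$ for $j>i$.
3. For each $i$, average the statistic of Lemma 1 for $Q_i$, with $\varepsilon=1/(8m)$, over fresh users. Round to the nearest multiple of $1/m$ to obtain $q_i$.
4. Compute $\hat w(y_i)=q_i-\sum_{j<i}Q_i(y_j)\hat w(y_j)$, and set $X=\{y:\hat w(y)>0\}$. Abort if $|X|>m$.

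For $\mathcal G_{m,p}$, rounding is replaced by a linear feasibility problem.

**Theorem 3.** *Let $k,m\ge2$ and $\delta\le1/2$. Put $\lambda=\log m$ for $\mathcal E_m$, and $\lambda=\log(1/p)+\log^2m$ for $\mathcal G_{m,p}$. If $n\ge4d$, the states can be recovered with probability at least $1-\delta$ whenever*
$$N\ge k^2\log(k/\delta)\,\exp\big(C\lambda+C\rho\lambda^2/n\big).$$
*If $n\ge C(1+\rho)\lambda$, then $N\ge k^2\log(k/\delta)e^{C\lambda}$ suffices under the weaker noise assumption of Lemma 1(ii).*

The proof is in Appendix B.2.

*Proof of Theorem 1.* The lower bound is Theorem 2(a). For the upper bound, apply Theorem 3 with $\delta=1/3$. The assumption on $N$ makes the factor $k^2\log(3k)e^{C\lambda}$ at most $\sqrt N$. The remaining factor is at most $\sqrt N$ once $n\ge2C\rho\log^2m/\log N$. ∎

The same argument, with Theorem 2(b), treats unequal probabilities. For $k,m\ge3$, $p\le\min(1/m,1/8)$ and $\log N\ge C(\log k+\lambda)$,
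$$c\rho\,\frac{\log^2(1/p)}{\log N}\;\le\;n^*(\mathcal G_{m,p},N)\;\le\;C\Big(\log m+\rho\,\frac{(\log(1/p)+\log^2m)^2}{\log N}\Big).\tag{1}$$
For fixed $m$, this gives $n^*=\Theta(1+\rho\log^2(1/p)/\log N)$, with constants depending on $m$.

## 4 Discussion

Learning the orders for LOB does not require any user to rate every arm. However, adding users shortens the required histories only at the rate $1/\log N$. In the setting of Theorem 1, with $m$ and $n$ fixed, the number of users must grow exponentially in $\sigma^2/\Delta^2$. The cause is the freedom of individual rating scales: our constructions hide a state inside the variation of the other states.

For a single comparison, the closest problems are estimating the fraction of positive coins in a population with unknown biases (Lee and Valiant, 2021) and counting effects above a threshold (Brennan et al., 2020). Aiyer and Shao (2026) study repeated comparisons from heterogeneous users, with the different goal of one ranking by average utility. Band-limited estimators, and perturbations with no low frequencies, are classical in Gaussian deconvolution (Carroll and Hall, 1988; Fan, 1991). Parity constructions for mixtures of permutations appear in Mao and Wu (2022). We combine these two kinds of construction so that they respect the gap and the state probabilities, and analyze them under adaptive sampling. On the algorithmic side, Sherstov's expansion is what brings the dependence on $m$ down to the lower bound.

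**Limitations.** For arbitrary state probabilities with $p$ of order $1/m$, (1) leaves a gap between $\log^2m$ and $\log^4m$, and its upper bound needs $m^{O(\log m)}$ users. The upper bounds choose which arms to show. Below the budget $C(1+\rho)\lambda$, they also use the exact Gaussian noise law. We treat exact recovery of total orders only. Partial orders, and approximate lists that suffice for a given regret target, remain open.

## A Proof of the lower bounds

For a finite signed measure $f=f^+-f^-$, write $\|f\|$ for the total mass of $|f|$, and let $\hat f(\omega)=\int e^{-i\omega x}\,df(x)$. Let $\varphi_s$ be the $\mathcal N(0,s^2)$ density.

### A.1 What one user can reveal

**Lemma 2.** *Let $f\ne0$ be a signed measure on $\mathbb R$ with $\hat f=0$ on $[-B,B]$ and $M=\int(1+B^2x^2)\,d|f|<\infty$. Let*
$$\mu(x)=\mu^0+\Delta\sum_{j=1}^rx_jv_j,$$
*where the vectors $v_j\in\mathbb R^k$ have disjoint supports and $\|v_j\|_\infty\le3$. Fix a deterministic adaptive rule that takes $n$ ratings from one user, and let $\mathbb P_x$ be the law of these ratings under $\mu(x)$. Then*
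$$\Big\|\int\mathbb P_x\,df^{\otimes r}(x)\Big\|\le(CM)^r\exp\Big(-\frac{B^2\rho r^2}{36n}\Big).$$
*The left side is zero if $n<r$.*

*Proof.* We first find a probability measure $g$ such that
$$|f*\varphi_s|\le CMe^{-B^2s^2/4}\,(g*\varphi_s)\quad\text{pointwise, for every }s>0.\tag{2}$$
By rescaling, assume that $B=1$. Let $g$ be the average of $|f|/\|f\|$ and the standard Cauchy law. For $s<1$, (2) follows from $|f|\le2Mg$.

Let $s\ge1$. The function $\hat f$ and its first two derivatives are bounded by $M$ and vanish on $[-1,1]$. Fourier inversion and two integrations by parts give
$$(1+y^2)\,|f*\varphi_s(y)|\le CM\int_{|\omega|\ge1}(1+s^4\omega^2)e^{-s^2\omega^2/2}\,d\omega\le CMe^{-s^2/3}.$$
Jensen's inequality, applied to the Cauchy part, gives
$$g*\varphi_s(y)\ge\frac1{2\pi(1+y^2+s^2)}\ge\frac1{4\pi s^2(1+y^2)}.$$
Since $s^2e^{-s^2/3}\le Ce^{-s^2/4}$, (2) follows.

Now fix a sequence of ratings. It determines the arms requested, and hence the number $n_j$ of requests in the support of $v_j$. Its density $L(x)$ factors over the coordinates of $x$.

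If some $n_j=0$, then $L$ does not depend on $x_j$, and $\int L\,df^{\otimes r}=0$ because $\hat f(0)=0$. This always happens when $n<r$.

Otherwise, the $j$th factor is proportional to $\varphi_{s_j}(y_j-x_j)$ for some $y_j$ and some $s_j^2\ge\rho/(9n_j)$. By Cauchy–Schwarz, $\sum_js_j^2\ge\rho r^2/(9n)$. Applying (2) to every factor gives
$$\Big|\int L\,df^{\otimes r}\Big|\le(CM)^re^{-B^2\rho r^2/(36n)}\int L\,dg^{\otimes r}.$$
The last integral is a probability density in the ratings. Integrating over them proves the lemma. ∎

**From one user to $N$ users.** Suppose that two populations give rating laws within total variation distance $1/(4N)$ under every deterministic one-user rule. Switch the users from one population to the other, one at a time. At each switch, condition on the learner's randomness and on the means and noise of all other users. The learner is then a deterministic one-user rule, which we may pad to exactly $n$ requests. By the triangle inequality, the two populations are indistinguishable.

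**A window function.** Let $U=\sum_{l\ge1}U_l/(2l^2)$, where the $U_l$ are independent and uniform on $[-1,1]$. Then $|U|<1$. Put
$$\chi(x)=\mathbb Ee^{ixU}=\prod_{l\ge1}\frac{\sin(x/2l^2)}{x/2l^2}.$$
Every factor is at most $1$ in absolute value, and those with $2el^2\le|x|$ are at most $1/e$. Thus $\chi(0)=1$ and $|\chi(x)|\le\min(1,Ce^{-c\sqrt{|x|}})$.

### A.2 Proof of Theorem 2(a)

**The signed measure.** Let $\kappa(x)=\chi(x)\sin(2x)/(\pi x)$. Its transform is $\hat\kappa(\omega)=\Pr(|\omega-U|\le2)$, which equals $1$ on $[-1,1]$ and $0$ outside $[-3,3]$. Poisson summation therefore gives
$$\sum_{j\in\mathbb Z}\kappa(t+j)e^{-i\omega(t+j)}=1\qquad\text{for all }t\text{ and all }|\omega|\le1.$$
Let $\phi(x)=2\kappa(x)\mathbf 1[\operatorname{dist}(x,\mathbb Z)\ge1/4]$. Integrating the identity over $t\in[1/4,3/4]$ shows that $\hat\phi=1$ on $[-1,1]$.

Put $\phi_R(x)=\phi(x/R)/R$ and
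$$f=(\delta_1-\delta_{-1})*(\delta_0-\phi_R)=\delta_1-\delta_{-1}+\psi,\qquad\psi(x)=\phi_R(x+1)-\phi_R(x-1).$$
Translation is continuous in $L^1$, so we can fix an absolute constant $R\ge16$ with $\|\psi\|_1\le1$. Since $\phi_R$ vanishes on $(-4,4)$, the function $\psi$ vanishes on $(-3,3)$ and integrates to zero on each half-line.

Consequently, $f$ lives on four *cells*,
$$(-\infty,-3],\qquad\{-1\},\qquad\{1\},\qquad[3,\infty).$$
Their masses are $0,-1,1,0$, and each has $|f|$-mass at most $1$. Moreover, $\hat f=0$ on $[-1/R,1/R]$, and $|f|(\{|x|>A\})\le Ce^{-c\sqrt A}$. In particular, Lemma 2 applies with absolute constants $B$ and $M$.

Let $\bar f$ be the image of $f$ under clipping to $[-A,A]$, where $A=C\log^2N\ge3$. It has the same cell masses, its absolute mass in each cell is at most $1$, and $\|\bar f-f\|\le Ce^{-c\sqrt A}$.

**The populations.** Let $r=\lfloor\log_4m\rfloor$, so that $4r\le k$. For $j\le r$, put $b_j=j(2A+1)$ and give four arms the means
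$$\Delta(b_j-2),\qquad\Delta b_j,\qquad\Delta(b_j+2),\qquad\Delta(b_j+x_j).$$
The remaining arms have means $-\Delta,-2\Delta,\dots$. On the support of $F=\bar f^{\otimes r}$, these vectors are separated and lie in an interval of length $\Delta(k+C\log^3N)$. The order depends only on the product cell containing $x$, and the $4^r$ product cells give distinct orders.

The $2^r$ product cells in $\{\pm1\}^r$ are single points of $F$-mass $\pm1$. Make those of mass $+1$ states of $P_+$, and those of mass $-1$ states of $P_-$.

On every other product cell, $F^+$ and $F^-$ have equal mass, which is at most $1/2$. Add the same point mass within the clipped cell to both, so that they become probability measures. This cell is a state of both populations, with these two conditional laws.

Each population now has $4^r-2^{r-1}\le m$ states. Complete both to $m$ states with the same new orders, realized by permuting the coordinates of one of the vectors above. There are enough orders because $k!\ge2^k\ge m^2$. Give every state probability $1/m$. Then $P_+,P_-\in\mathcal E_m$ have different states, and $P_+-P_-$ is the image of $F/m$.

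**Indistinguishability.** Since $\|f\|,\|\bar f\|\le3$ and $4^r\le N$, a large enough constant in $A$ gives
$$\|F-f^{\otimes r}\|\le r3^{r-1}\|\bar f-f\|\le\frac1{8N}.$$
By Lemma 2, the contribution of $f^{\otimes r}$ to the one-user distance is zero if $n<r$, and is always at most $N^C\exp(-c\rho\log^2m/n)$. Under either hypothesis of the theorem, it is at most $1/(8N)$. The one-user distance is therefore at most $1/(4N)$. ∎

### A.3 Proof of Theorem 2(b)

**The signed measure.** Let $b=\log(1/p)\ge2$. We place atoms at zero and at the points where $\cos(b\sqrt{x^2-1})=\pm1$. This function is the classical entire analogue of a Chebyshev polynomial. Define
$$\Psi(z)=\frac1{z\,\zeta\sin(b\zeta)},\qquad\zeta^2=z^2-1.$$
The expression is even in $\zeta$, so $\Psi$ is meromorphic in $z$. Its poles are simple, and its residues are:

- $-1/\sinh b$ at $0$;
- $1/(2b)$ at $\pm1$;
- $(-1)^j/(bx_j^2)$ at $\pm x_j$, where $x_j=\sqrt{1+(\pi j/b)^2}$ and $j\ge1$.

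On the circles $|z|=\pi(j+1/2)/b$ with $j$ large, we may take $\zeta=z+O(1/|z|)$, so $|\sin(b\zeta)|\ge ce^{b|\operatorname{Im}z|}$. For real $|\omega|\le b$, it follows that $e^{-i\omega z}\Psi(z)=O(|z|^{-2})$ on these circles. Hence its residues sum to zero.

Let $f_0$ put mass $-\sinh b$ times the residue at each pole. Then $\hat f_0=0$ on $[-b,b]$, the atom at zero has mass $1$, and all other atoms satisfy $|x|\ge1$. The partial fraction expansion of $\coth$ gives
$$\|f_0\|=1+\frac{\sinh b}{b}\sum_{j\in\mathbb Z}\frac1{1+(\pi j/b)^2}=1+\cosh b\le\frac1p.$$

Put $f=\chi f_0$. Then $f(\{0\})=1$ and $\|f\|\le1/p$. Also, $\hat f(\omega)=\mathbb E\hat f_0(\omega-U)=0$ for $|\omega|\le b/2$. Lemma 2 applies with $B=b/2$ and $M\le Cb^2/p\le N^C$. Clip $f$ to $[-A,A]$ as before, with $A=C\log^2N$, to obtain $\bar f$ with $\|\bar f-f\|\le1/(8N)$.

**The populations.** Give the first three arms the means
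$$\Delta\,(0,\;3x-1,\;-3x-2),$$
and place the other arms at fixed, $\Delta$-spaced means below $-\Delta(3A+3)$. The cases $x=0$, $x\in[1,A]$ and $x\in[-A,-1]$ give separated vectors whose orders begin with $(1,2,3)$, $(2,1,3)$ and $(3,1,2)$, respectively.

The measures $p\bar f^+$ and $p\bar f^-$ have equal mass, at most $1/2$. Complete each to a probability measure by splitting the remaining mass equally between $x=1$ and $x=-1$. Both resulting populations lie in $\mathcal G_{3,p}$. Arm 1 is optimal with probability $p$ in the first and $0$ in the second, and their difference is the image of $p\bar f$.

By Lemma 2 with $r=1$, the one-user distance is at most $1/(8N)+N^C\exp(-c\rho b^2/n)$. Under the hypothesis on $n$, this is at most $1/(4N)$. ∎

## B Proof of the upper bounds

### B.1 Proof of Lemma 1

Let $Q=\prod_{j=1}^r\mathbf 1[x_j>0]$, where $x_j=\mu_{a_j}-\mu_{b_j}$. The case $r=0$ is trivial, so assume that $1\le r\le d$.

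**The expansion.** This step is the device of Sherstov (2013). Define
$$G_0(h)=\frac{1+h}2,\qquad G_i(h)=\frac12\binom{2i}i4^{-i}\,h(1-h^2)^i\quad(i\ge1).$$
Suppose that $|h-\operatorname{sgn}x|\le0.1$, so that $|1-h^2|\le1/4$. The binomial series for $\operatorname{sgn}x=h\,(1-(1-h^2))^{-1/2}$ gives
$$\mathbf 1[x>0]=\sum_{i\ge0}G_i(h),\qquad\sum_{i\ge0}2^i|G_i(h)|\le3.$$

Let $D=\lceil3\log_2(1/\varepsilon)\rceil$, and let $I$ be the set of $i\in\mathbb Z_{\ge0}^r$ with $\sum_ji_j\le D$. Whenever $|h_j-\operatorname{sgn}x_j|\le0.1$ for all $j$,
$$\Big|Q-\sum_{i\in I}\prod_jG_{i_j}(h_j)\Big|\le2^{-D}3^r\le\varepsilon.\tag{3}$$
Note that $|I|\le2^{D+r}$. Also, every $i\in I$ has total degree $\sum_j(2i_j+1)\le S:=2D+r\le C\ell$.

To form $Z$, draw $i$ uniformly from $I$ and estimate each factor $G_{i_j}(h_j)$ without bias, using fresh ratings for each $j$. Multiply these estimates together and by $|I|$. By (3), the bias is at most $\varepsilon$. It remains to choose the $h_j$ and their estimates.

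**Part (ii).** Take $\lceil40\rho\rceil$ ratings of each of $a_j$ and $b_j$, and record the sign of the difference of their averages. Let $h_j$ be the expectation of this sign. By Chebyshev's inequality, the sign is wrong with probability at most $1/20$, so $|h_j-\operatorname{sgn}x_j|\le0.1$.

With independent copies $\xi_0,\dots,\xi_{2i}$ of the sign, the product $\xi_0\prod_{l=1}^i(1-\xi_{2l-1}\xi_{2l})$ is unbiased for $h_j(1-h_j^2)^i$. Thus $G_i(h_j)$ has an unbiased estimate bounded by $2^i$. We use at most $2\lceil40\rho\rceil S$ ratings in all, and $|Z|\le2^{2D+r}\le e^{C\ell}$.

**Part (i).** Say that a smooth function $g$ has *type* $(M,B)$ if $\|g^{(l)}\|_\infty\le MB^l$ for all $l\ge0$. By Leibniz's rule, a product of types $(M,B)$ and $(M',B')$ has type $(MM',B+B')$. For $g$ of type $(M,B)$ and $v>0$, define
$$\tilde g=\sum_{l\ge0}\frac{(-v/2)^l}{l!}\,g^{(2l)},\qquad\text{so that}\qquad|\tilde g|\le Me^{vB^2/2}.$$
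If $Y\sim\mathcal N(x,v)$, Taylor expansion gives $\mathbb Eg(Y)=\sum_l(v/2)^lg^{(2l)}(x)/l!$. Apply this to each derivative in $\tilde g$. The resulting double series converges absolutely, and collecting terms gives $\mathbb E\tilde g(Y)=g(x)$.

Now let $B=13/\Delta$ and
$$h(x)=\frac2\pi\int_0^B\frac{\sin\omega x}{\omega}\,d\omega.$$
Integration by parts gives $|h(x)-\operatorname{sgn}x|\le4/(\pi B|x|)\le0.1$ for $|x|\ge\Delta$. We may therefore take $h_j=h(x_j)$. Since $|h|\le2$ and $|h^{(l)}|\le B^l$ for $l\ge1$, the function $h$ has type $(2,B)$. Hence $G_i\circ h$ has type $(2\cdot5^i,(2i+1)B)$.

Take
$$n_j=\Big\lceil\frac{n(2i_j+1)}{4S}\Big\rceil$$
ratings of each of $a_j$ and $b_j$. The total is at most $n/2+2r\le n$. The difference $Y_j$ of the two averages has law $\mathcal N(x_j,2\sigma^2/n_j)$. Estimate $G_{i_j}(h_j)$ by $\tilde g(Y_j)$, with $g=G_{i_j}\circ h$ and $v=2\sigma^2/n_j$. Then
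$$|Z|\le2^{D+2r}5^D\exp\Big(\sum_j\frac{\sigma^2B^2(2i_j+1)^2}{n_j}\Big)\le\exp\Big(C\ell+\frac{676\rho S^2}{n}\Big),$$
as required. ∎

### B.2 Proof of Theorem 3

Suppose that $|Z|\le H$. By Hoeffding's inequality, averaging $Z$ over $\lceil2H^2\varepsilon^{-2}\log(2/\eta)\rceil$ fresh users estimates $\mathbb EQ$ within $2\varepsilon$, except with probability $\eta$. We call this a *query*. We show that $k^2e^{C\lambda}$ accurate queries, with $\log(1/\varepsilon)\le C\lambda$, determine the states. Both claims then follow from Lemma 1 and a union bound.

Assume inductively that $X$ is exactly the set of prefixes of states. Then $Y$ contains all their extensions, and $|Y|\le2m$.

**Equal probabilities.** In any nonempty set of at most $2m$ strings, repeatedly fix a nonconstant bit to its less frequent value. Each step leaves a nonempty set of at most half the size, so at most $d$ steps isolate one string. Removing that string and repeating gives the list in step 2 of Algorithm 1.

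Each $\mathbb EQ_i$ is a multiple of $1/m$ and is estimated within $1/(4m)$, so rounding recovers it exactly. Since
$$\mathbb EQ_i=w(y_i)+\sum_{j<i}Q_i(y_j)w(y_j),$$
step 4 recovers $w$ exactly. There are at most $2mK\le mk^2$ queries.

**Unequal probabilities.** We use a stability bound of the kind proved by Wigderson and Yehudayoff (2016). Let $Y$ be a nonempty set of at most $2m$ strings, and let $u:Y\to\mathbb R$. If $|\sum_yu(y)Q(y)|\le\gamma$ for every conjunction of length at most $\log_2|Y|$, then
$$\|u\|_\infty\le\gamma\,(2m)^{\log_2|Y|}.\tag{4}$$

We prove (4) by induction on $|Y|$. For $|Y|=1$, use the empty conjunction. Otherwise, let $z$ be a coordinatewise majority string. Every $y\ne z$ lies in a set $\{y'\in Y:y'_j\ne z_j\}$ of size at most $|Y|/2$. This set inherits the hypothesis, so $|u(y)|\le\gamma(2m)^{\log_2|Y|-1}$. If $z\in Y$, the empty conjunction gives $|u(z)|\le\gamma+\sum_{y\ne z}|u(y)|$, which proves (4).

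At each stage, choose fewer than $2m$ bit positions that distinguish all strings in $Y$. Query every conjunction of length at most $d$ on these positions, with
$$\varepsilon=\frac p{12(2m)^{d+1}}.$$
There are at most $(4m)^d$ such queries. Choose any $\hat w:Y\to\mathbb R$ that matches all answers within $2\varepsilon$; the true $w$ is one such choice. By (4) with $\gamma=4\varepsilon$, we have $\|\hat w-w\|_\infty\le p/3$. Every true prefix has probability at least $p$, so keeping the strings with $\hat w(y)>p/2$ preserves the induction. The total number of queries is at most $K(4m)^d\le k^2e^{C\lambda}$. ∎

## C Proof of the bound for fixed designs

Start from the means $(\Delta,2\Delta,\dots,k\Delta)$ and form $\lfloor k/2\rfloor$ disjoint pairs of adjacent arms. For a set $J$ of $d$ pairs, swap the means within an even number of its pairs to obtain $2^{d-1}\le m$ states of $P_+$. Swap within an odd number to obtain states of $P_-$. Complete both populations to $m$ equally likely states with the same additional vectors, which is possible because $k!\ge2m$.

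If the arms shown to a user miss some pair in $J$, that user's ratings have the same law under both populations. For a uniformly random $J$, the probability that some user's requests touch all of its pairs is at most
$$N\Big(\frac n{\lfloor k/2\rfloor}\Big)^d.$$
If this is below $1/4$, then some fixed $J$ makes the two populations indistinguishable for the given learner. This proves Proposition 1. ∎
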